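\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\subset}{\subseteq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Degrees of Markov Moves for Random Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The degree of the Markov moves needed to explore the fiber of a random
contingency table is determined, up to a constant factor, for the model of
all $k$-way interactions among $n$ binary variables, with $k\ge2$ fixed. For
$m$ uniform observations, where $n^{C}\le m\le 2^{n^{\gamma}}$ with $C$ large
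and $\gamma<1$, it is $n^{k-1}\log n/\log m$. With high probability, no move of
degree below a small multiple of this number applies to the table, while the
moves of degree up to a large multiple connect it to almost all of the
hypergeometric mass of its fiber. A connectivity bound is shown for every
hierarchical model of bounded order and every distribution whose one-site
conditional probabilities are bounded below, with an extra factor in the
degree for dependent variables. In contrast, a full Markov basis of the binary
$k$-way model needs degree $2^{\Theta(n^{k}\log n)}$.
\end{abstract}

\maketitle

\section{Introduction}

An exact test of a hierarchical model compares the observed table with the
other tables having the same marginals. Following Diaconis and Sturmfels
\cite{DS}, one reaches these tables by a random walk whose steps are called
moves. Kahle \cite{Kahle} found the smallest possible degree of a move. Here we
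ask which degree is needed for the table that has actually been observed.

Let $N=\{1,\dots,n\}$ and $\X=\prod_{i\in N}\X_i$, where each $\X_i$ is a finite
set with at least two elements. A \emph{table} is a vector
$u\in\mathbb N_0^{\X}$. We write $[x]$ for the table consisting of one
observation $x$. For a simplicial complex $\Delta$ on $N$, always assumed to
contain the singletons, the linear map $\pi_\Delta$ sends a table to the list
of its marginals on the facets. The complex of all sets with at most $k$
elements is denoted $\Delta_k$.

\begin{definition}
A \emph{move} is a non-zero integer vector $\mu\in\ker\pi_\Delta$. Its
\emph{degree} is the sum of its positive entries. It \emph{applies} to $u$ if
$u+\mu\ge0$. Two tables are \emph{$r$-connected} if one arises from the other by
successively applying moves of degree at most $r$. The \emph{fiber} of $u$ is
the set of tables with the same marginals as $u$. The \emph{Markov degree} of
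the model is the least $r$ such that any two tables in a common fiber are
$r$-connected.
\end{definition}

By \cite{DS}, the Markov degree is also the largest degree of a minimal
generator of the toric ideal of the model.

\begin{example}[Cube moves]\label{ex:cube}
Fix $o\in\X$. For $x\in\X$ and $S\subset N$, let $x|S$ agree with $x$ on $S$ and
with $o$ elsewhere. Let $P_1,\dots,P_s$ be a partition of $\{i:x_i\ne o_i\}$
into non-empty parts such that no face of $\Delta$ meets all of them. Then
\[
\sum_{I\subset\{1,\dots,s\}}(-1)^{s-|I|}\Bigl[\,x\big|{\textstyle\bigcup_{l\in I}P_l}\Bigr]
\]
is a move of degree $2^{s-1}$, since in every marginal its terms cancel in
pairs. If the smallest non-face has $g$ elements, we can take $s=g$. Kahle's
theorem \cite{Kahle} says that no move has degree less than $2^{g-1}$.
\end{example}

A \emph{sample of size $m$} from a distribution $p$ on $\X$ is the table of $m$
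independent observations with law $p$. When $p$ belongs to the model, the
conditional law of the sample given its marginals is the \emph{hypergeometric
distribution} on the fiber, proportional to $1/\prod_x u(x)!$. This is the
distribution that the walk has to explore.

In Section~\ref{sec:lower} we bound from below the degree of every move that
applies to a sample. In Section~\ref{sec:conn} we bound from above the degree
that connects a sample to almost all of its fiber. The bounds agree up to a
constant factor for $\Delta_k$, $k\geq2$, with uniform binary data and
$n^C\le m\le2^{n^\gamma}$. Section~\ref{sec:worst} shows that the Markov degree
of the same model is superexponential in its dimension.

Logarithms and entropies are to base $2$, and $h$ is the binary entropy
function. The parameters $k,\gamma,\delta$ below are fixed. \emph{With high
probability} means with probability tending to one as $n\to\infty$, uniformly
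in the remaining data.

\section{A lower degree bound for samples}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $k\ge2$ and $0<\gamma<1$ there is $c>0$ with the following property. Let
every non-face of $\Delta$ have more than $k$ elements. Suppose that there are
maps $\phi_i:\X_i\to\{\pm1\}$ such that the $\phi_i(x_i)$ are independent uniform
signs under $p$. If $2\le m\le2^{n^\gamma}$, then with high probability no move
of degree at most
\[
c\,\frac{n^{k-1}\log n}{\log m}
\]
applies to a sample of size $m$ from $p$.
\end{theorem}

\begin{remark}
The bound of \cite{Kahle}, which holds for all tables, is $2^k$ for $\Delta_k$.
For uniform samples of polynomial size, Theorem~\ref{thm:lower} replaces it by
a multiple of $n^{k-1}$. Related results come from data privacy. Rudelson
\cite{Rudelson} and Kasiviswanathan, Rudelson and Smith \cite{KRSm} recover one
variable from noisy $k$-way marginals when all the other variables are known
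and $m$ is somewhat less than $n^{k-1}$. Here a move may alter all variables at
once, and it may select its observations from a much larger sample.
\end{remark}

We first treat uniform binary data. The general statement then follows by
collapsing, as in \cite{Kahle}.

\subsection{The binary case}

Let $\X=\{\pm1\}^N$, $\Delta=\Delta_k$ and $n=kq$. We list the observations as the
rows $X_1,\dots,X_m$ of a uniformly random sign matrix $X$. Two such matrices
have the same marginals exactly if every polynomial of degree at most $k$ has
the same sum over their rows. Fourier analysis will exclude the moves that
change each row only a little, up to sign. An entropy argument will exclude
the others.

Put $\T=\mathbb R/\mathbb Z$ and $e(v)=\exp(2\pi\sqrt{-1}\,v)$. We view an array
$\theta\in\T^{q\times\dots\times q}$ with $s$ indices, $1\le s<k$, as an $s$-linear
form on $\mathbb Z^q$. The contractions of a uniformly random array with linearly
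independent integer vectors are independent and uniform, because the
corresponding homomorphism of tori is surjective.

A \emph{lazy vector} has independent entries, equal to $0$ with probability
$1/2$ and to each of $\pm1$ with probability $1/4$. Define
\[
\beta(\theta)=\max\E\, e\bigl(\theta(y_1,\dots,y_s)\bigr)\in[0,1].
\]
Here the $y_l$ are independent lazy vectors, in each of which a prescribed set
of at most $q/(8k)$ entries is replaced by zero, and the maximum is over these
sets.

Let $f$ be a $\T$-valued function of $s$ independent uniform sign vectors, with
at most $q/(8k)$ entries of each frozen. Suppose that $f$ is affine in each
vector, and that its $s$-linear part in the free entries is given by $\theta$.
One application of the Cauchy--Schwarz inequality per vector, that is, Weyl
differencing, gives
\begin{equation}\label{eq:weyl}
|\E\, e(f)|^{2^s}\le\beta(2^s\theta).
\end{equation}

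\begin{lemma}\label{lem:bias}
Let $q$ be large and $q^{-1/2}\le\eta\le\eta_0:=3^{-16}$. For uniform $\theta$,
\[
\PP\bigl(\beta(\theta)>2^{-\eta^2q}\bigr)\le\eta^{(q/4)^s}.
\]
\end{lemma}

\begin{proof}
Call $v\in\T^q$ small if at least half of its entries are within $\eta$ of zero.
Let $\rho(\theta)$ be the probability that $\theta(y_1,\dots,y_{s-1},\cdot)$ is
small, for independent lazy vectors $y_l$. Put
$P_s=\PP(\rho(\theta)>(s-1)2^{-q/2})$. Then
$P_1\le2^q(2\eta)^{q/2}\le\eta^{q/4}$.

For an array with $s+1$ indices, consider the $y\in\{0,\pm1\}^q$ with
$\rho(\theta(y,\cdot))>(s-1)2^{-q/2}$. The probability that they include
$\lceil q/2\rceil$ linearly independent vectors is at most
$(3^qP_s)^{\lceil q/2\rceil}$. Otherwise they lie in a subspace on which at least
$q/2$ coordinates are determined by the others. A lazy vector belongs to this
subspace with probability at most $2^{-q/2}$, as in \cite{Odlyzko}. Thus
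$P_{s+1}\le(3^qP_s)^{\lceil q/2\rceil}$, and $P_s\le\eta^{(q/4)^s}$ by induction.

Now suppose $\rho(\theta)\le(s-1)2^{-q/2}$, and put
$v=\theta(y_1,\dots,y_{s-1},\cdot)$. Replacing the prescribed entries by zero
multiplies the probability that $v$ is small by at most $2^{q/8}$. The average
over $y_s$ is the product of $\cos^2(\pi v_i)$ over the free entries. It is at
most $\exp(-\pi^2\eta^2q/4)$ unless $v$ is small. Hence
$\beta(\theta)\le k2^{-3q/8}+\exp(-2\eta^2q)\le2^{-\eta^2q}$.
\end{proof}

Two sign vectors are \emph{$\eps$-close} if one differs from the other, or from
its negative, in at most a fraction $\eps$ of the positions. Let $w(x)$ be the
vector of all products $\prod_{i\in S}x_i$ with $|S|\le k-1$. Given $r$, call $X$
\emph{dissociated} if $\sum_ac_aw(X_a)\ne0$ for every non-zero
$(c_a)\in\{-4,\dots,4\}^m$ with at most $5r$ non-zero entries.

Let $Z_t(X)$ be the number of sign matrices $Y\neq X$ with the same marginals as
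$X$ such that $Y_a\ne X_a$ for at most $r$ indices $a$, and $Y_a$ fails to be
$\eps$-close to $X_a$ for at most $t$ indices.

\begin{lemma}\label{lem:near}
There are $\eps=\eps(k)\in(0,1/4)$ and $c_1=c_1(k,\gamma)>0$ such that the following
holds if $2\le m\le2^{n^\gamma}$, $r\le c_1n^{k-1}$ and
$r\log m\le c_1n^{k-1}\log n$. The matrix $X$ is dissociated with high
probability, and $\E Z_t(X)\le o(1)\,4^{nt}$ uniformly in $t\ge0$.
\end{lemma}

\begin{proof}
Split $N$ into $k$ blocks of size $q$. Let $\bar x_l$ be the $l$-th block of $x$,
with an additional entry $1$ in position $0$. Take a uniform array $\Theta$ with
$k$ indices in $\{0,\dots,q\}$, and put $f(x)=\Theta(\bar x_1,\dots,\bar x_k)$. For a
sign vector $\varphi$, acting by entrywise multiplication, define
$\psi_\varphi=\E_x\,e(f(x)-f(\varphi x))$. By orthogonality of characters,
\begin{equation}\label{eq:fourier}
\PP\bigl((\varphi_aX_a)_a\text{ has the same marginals as }X\bigr)
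\le\E_\Theta\prod_a|\psi_{\varphi_a}|.
\end{equation}
Let $\mathcal P$ be the set of $\varphi\ne\mathbf 1$ that are $\eps$-close to
$\mathbf 1$. Put $\alpha=2^{-k}\eta_0^2$ and $\Lambda=(q/4)^{k-1}$. Choose
$\eps\le1/(8k^2)$ so small that $|\mathcal P|\le2^{\alpha q}$ for large $q$.

Let $\varphi\in\mathcal P$ equal $-\xi$ on a set $F$ with $|F|\le\eps n$, and equal
$\xi\in\{\pm1\}$ elsewhere. Put
\[
d_l=\tfrac12\bigl(\bar x_l-\xi^{k-1}\,\overline{(\varphi x)}_l\bigr)\in\{0,\pm1\}^{q+1}.
\]
Write $\Theta_l(d)$ for the array obtained by contracting the $l$-th index with
$d$ and deleting position $0$ from the other indices. Freeze $x$ on $F$ and on
block $l$. The $(k-1)$-linear part of $f(x)-f(\varphi x)$ is then given by
$2\Theta_l(d_l)$. By \eqref{eq:weyl}, the conditional expectation of
$e(f(x)-f(\varphi x))$ has modulus at most
\[
b_l(d_l):=\beta\bigl(2^k\Theta_l(d_l)\bigr)^{1/2^{k-1}}.
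\]
There are two cases.
\begin{itemize}
\item If $\xi^k=1$, then $d_l$ has entry $(1-\xi)/2$ in position $0$, agrees with $x$
on $F$, and vanishes elsewhere. The tuple $(d_1,\dots,d_k)$ is non-zero,
depends on $x$ only through $x_F$, and determines $\varphi$. We have
$|\psi_\varphi|\le\E_x\min_lb_l(d_l)$.
\item If $\xi^k=-1$, then $d_1$ is uniform on a set of at least $2^{q/2}$ non-zero
vectors. We have $|\psi_\varphi|\le\E_x b_1(d_1)$.
\end{itemize}

We use Lemma~\ref{lem:bias} at two levels. First take
$\eta_1=q^{-(1-\gamma)/4}$ and $L=2^{-k}q^{(1+\gamma)/2}$. Outside an event of
probability at most $k3^{q+1}\eta_1^\Lambda\le\eta_1^{\Lambda/2}$, we have
$b_l(d)\le2^{-2L}$ for all $l$ and all $d\ne0$. Then $|\psi_\varphi|\le2^{-2L}$ for
all $\varphi\in\mathcal P$.

Second, call $d$ bad for $l$ if $b_l(d)>2^{-2\alpha q}$. Let $U$ be the maximum
over $l$ of the dimension spanned by the vectors that are bad for $l$. The
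lemma at level $\eta_0$ gives
$\PP(U\ge i)\le k(3^{q+1}\eta_0^\Lambda)^i\le k3^{-8\Lambda i}$. For each $l$ there
are at most $3^U$ bad vectors. The two cases therefore give
\[
\Psi':=\sum_{\varphi\in\mathcal P}|\psi_\varphi|^{1/2}
\le|\mathcal P|2^{-\alpha q}+3^{kU}+|\mathcal P|(3^U2^{-q/2})^{1/2}\le3^{kU+1}.
\]
Thus $\E\Psi'^{\,2j}\le16^j$ for $1\le j\le\Lambda/k$.

The sum $\Psi=\sum_{\mathcal P}|\psi_\varphi|$ is at most
$\Psi'\max_{\mathcal P}|\psi_\varphi|^{1/2}$. For small $c_1$, the Cauchy--Schwarz
inequality yields
\[
\sum_{j=1}^r\binom mj\E\Psi^j\le\sum_{j=1}^r(4m)^j\bigl(2^{-jL}+\eta_1^{\Lambda/4}\bigr)=o(1).
\]
We used that $\log m=o(L)$ and that $\Lambda\log(1/\eta_1)$ has order
$n^{k-1}\log n$. Now sum \eqref{eq:fourier} over the admissible $(\varphi_a)$. The
positions and values of the $\varphi_a\notin\mathcal P\cup\{\mathbf 1\}$ can be chosen
in at most $(m2^n+1)^t$ ways, and we bound their factors by one. This gives
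$\E Z_0=o(1)$ and $\E Z_t\le2(m2^n+1)^t$, as required.

Finally, let $(c_a)\in\{-4,\dots,4\}^m$ have $j$ non-zero entries. Test the equation
$\sum_ac_aw(X_a)=0$ against a uniform $(k-1)$-linear form $\theta$ on the first
$k-1$ blocks. By \eqref{eq:weyl} and Lemma~\ref{lem:bias}, it holds with
probability at most
\[
\E_\theta\prod_a\beta(2^{k-1}c_a\theta)^{1/2^{k-1}}\le2^{-jL}+8\eta_1^\Lambda.
\]
There are at most $(8m)^j$ such vectors. For small $c_1$, the sum over
$1\le j\le5r$ tends to zero.
\end{proof}

The next lemma says that a map between large parts of two cubes which preserves
additive relations is close to a signed permutation of the coordinates. The
number of exceptional coordinates is linear in the entropy deficit, however
large the cubes are. A related question for orthogonal maps was studied by
Aaronson and Nguyen \cite{AN}.

We use the theorem of Friedgut, Kalai and Naor \cite{FKN}: a $\{0,1\}$-valued
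function on a cube, whose squared Fourier coefficients of degree at least two
sum to $W$, agrees outside a set of measure $O(W)$ with a $\{0,1\}$-valued
function of at most one coordinate. The implied constant is absolute.

\begin{lemma}\label{lem:rigid}
For $0<\eps\le1/4$ there is $c_2>0$ with the following property. Let $(x,z)$ be a
random pair of vectors in $\{\pm1\}^M$. Suppose that any four pairs in its support
satisfy
\begin{equation}\label{eq:freiman}
x^1+x^2=x^3+x^4\quad\Longrightarrow\quad z^1+z^2=z^3+z^4.
\end{equation}
If there are $t$ indices $b$ such that $|\E x_az_b|\le1-\eps$ for all $a$, then
$H(z)\le M-c_2t$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of examples with $t\ge1$ and $s:=M-H(z)=o(t)$. In
this proof, asymptotic notation refers to that sequence. By
\eqref{eq:freiman}, $z$ is a function of $x$. Hence $H(x)\ge M-s$ and
$H(x\mid z)\le s$.

Call $a$ \emph{single} if $|\E x_az_b|\le1-\eps$ for all $b$. Assign to every other
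$a$ an index $b$ violating this inequality. If at most $t/2$ indices are single,
then at least $t/2$ indices $a$ are assigned the same $b$ as some $a'<a$. For
these $H(x_a\mid x_{a'})\le h(\eps)<1$, contrary to $s=o(t)$. So there is a set $K$
of $\lceil t/2\rceil$ single indices. From now on we write $t=|K|$.

For $R\subset K$ put $g(R)=\E[z\mid x_R]$. The estimates in Steps 1 and 2 are
uniform in $R$. Let $\iota(v)=1-h((1+v)/2)\ge v^2/2$. Subadditivity of entropy
gives, for any random variable $V$,
\begin{equation}\label{eq:subadd}
\sum_b\E\,\iota\bigl(\E[z_b\mid V]\bigr)\le M-H(z\mid V).
\end{equation}
In particular $\sum_b\E\,\iota(g_b(R))\le|R|+s$.

\emph{Step 1: $x_R$ nearly determines $|R|$ coordinates of $z$.}
Fix $\ell\ge2$ and take $\ell$ copies of $(x,z)$ that are conditionally independent
given a common value of $x_R$. Let $N_x$ and $N_z$ count the coordinates in which
all copies of $x$, respectively of $z$, agree. Let
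$V=(x^2-x^1,\dots,x^\ell-x^1)$.

The tuple $(x^1,\dots,x^\ell)$ has entropy $\ell H(x)-(\ell-1)H(x_R)$. Its relative
entropy with respect to the uniform law on tuples agreeing on $R$ is therefore
at most $\ell s$. Under that uniform law, $x^1$ given $V$ is uniform on $2^{N_x}$
values. The chain rule gives $H(x^1\mid V)\ge\E N_x-\ell s$. By
\eqref{eq:freiman}, $V$ determines all $z^i-z^1$, and these determine $z^1$
wherever the copies disagree. Consequently
\[
\E N_z\ge H(z^1\mid V)\ge\E N_x-(\ell+1)s.
\]
Now $\ell$ independent signs of mean $v$ agree with probability
$2^{1-\ell}+(1-2^{1-\ell})\zeta_\ell(v)$, where
\[
\zeta_\ell(v)=\frac1{2^{\ell-1}-1}\sum_{j\ge1}\binom\ell{2j}v^{2j}\in[0,1].
\]
It follows that $\sum_b\E\zeta_\ell(g_b(R))\ge|R|-2(\ell+1)s$.

For fixed $\eta>0$, the ratio $\zeta_\ell(v)/v^2$ tends to zero uniformly on
$0<|v|\le1-\eta$ as $\ell\to\infty$. Also $\E|g(R)|^2=O(t)$. Hence the expected
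number of $b$ with $|g_b(R)|>1-\eta$ is at least $|R|-o(t)$. This remains true
for some $\eta=o(1)$. Let $\chi_b(R)$ be the indicator of that event. These
coordinates exhaust the bound in \eqref{eq:subadd} up to $o(t)$, so the others
contribute $o(t)$ to $\E|g(R)|^2$. Since
$\E[(z_bg_b(R)-1)^2\mid x_R]=1-g_b(R)^2$, we obtain
\begin{equation}\label{eq:boolean}
\E|g(R)|^2=|R|+o(t),\qquad\sum_b\E\bigl(z_bg_b(R)-\chi_b(R)\bigr)^2=o(t).
\end{equation}

\emph{Step 2: $g$ is nearly additive.}
Let $V$ be a function of $x$. Apply \eqref{eq:subadd} to a copy of $z$ which is
resampled given $x_R$. Its mutual information with $V$ is at most $I(x_R;V)$, so
\begin{equation}\label{eq:orth}
\E\bigl|\E[g(R)\mid V]\bigr|^2\le2\bigl(s+I(x_R;V)\bigr).
\end{equation}
For disjoint $R,R'$ we have $I(x_R;x_{R'})\le s$. The Cauchy--Schwarz inequality
then gives $\E\langle g(R),g(R')\rangle=o(t)$. Moreover
$\E\langle g(R\cup R'),g(R)\rangle=\E|g(R)|^2$. With \eqref{eq:boolean} this shows
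\begin{equation}\label{eq:add}
\E|g(R\cup R')-g(R)-g(R')|^2=o(t).
\end{equation}

\emph{Step 3: many coordinates are conditionally copied.}
Let $R,R',S$ be independent uniform subsets of $K$, independent of $x$. Form
$R'',R'''$ by exchanging the parts of $R$ and $R'$ outside $S$. By
\eqref{eq:boolean} and \eqref{eq:add},
\[
\sum_b\E\bigl(\chi_b(R)+\chi_b(R')-\chi_b(R'')-\chi_b(R''')\bigr)^2=o(t).
\]
For fixed $x$ and $b$, this expectation is
$4\sum_{|T|\ge2}(1-2^{1-|T|})\widehat\chi_b(T)^2$, where $\chi_b$ is expanded as a
function of $R$. By \cite{FKN} there are $\{0,1\}$-valued functions $\chi^*_b$,
chosen for each $x$ and depending on the membership of at most one element,
such that
\[
E_b:=\E_R\bigl(z_bg_b(R)-\chi_b^*(R)\bigr)^2
\quad\text{satisfies}\quad \E\sum_bE_b\le\eta^2t
\]
for some new $\eta=o(1)$. Replace $\chi_b^*$ by zero whenever $E_b>\eta$. This
affects at most $\eta t$ indices on average, so the total error is still $o(t)$.
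Let $J=J(x)\subset K$ consist of the elements on which some remaining $\chi^*_b$
depends.

Suppose that $\E|J|=o(t)$. Let $R^*$ agree with $R$ on $J$ and with the complement
of $R$ on $K\setminus J$. Given $x$, the set $R^*$ is uniform, and
$\chi_b^*(R^*)=\chi_b^*(R)$ for all $b$. Hence $\E|g(R)-g(R^*)|^2=o(t)$. On the other
hand, for fixed $R$ the vector $g(R^*)$ is a function of
$V=(J,x_J,x_{K\setminus R})$, and
\[
I(x_R;V)\le s+t\,h(\E|J|/t)+\E|J|=o(t).
\]
By \eqref{eq:orth}, $\E\langle g(R),g(R^*)\rangle=o(t)$. Then \eqref{eq:boolean}
gives $\E|g(R)-g(R^*)|^2=t+o(t)$, a contradiction. Passing to a subsequence, we
may assume $\E|J|\ge\kappa t$ with $\kappa>0$.

For $a\in J$ choose $b$ such that $\chi_b^*$ depends on $a$. As $E_b\le\eta$, we have
$|g_b(R\cup\{a\})-g_b(R)|\ge1-o(1)$ for all but a fraction $o(1)$ of the sets
$R\subset K\setminus\{a\}$. Since $x_a$ is binary,
\[
g_b(R\cup\{a\})-g_b(R)=
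\frac{\operatorname{Cov}(x_a,z_b\mid x_R)}{\operatorname{Var}(x_a\mid x_R)}
\bigl(x_a-\E[x_a\mid x_R]\bigr)
\]
whenever the variance is positive. Subadditivity of entropy also gives
$\sum_{a\notin R}\E\bigl(\E[x_a\mid x_R]^2\bigr)\le2s$. Call $a\in K\setminus R$
\emph{tied} if, for some $b=b(a,x_R)$ and some sign $\sigma=\sigma(a,x_R)$,
\[
|\E[x_a\mid x_R]|\le\eta,\qquad\E[\sigma x_az_b\mid x_R]\ge1-\eta.
\]
We have shown that, after enlarging $\eta=o(1)$, there is a fixed $R$ for which
the expected number of tied indices is at least $\kappa t/3$.

\emph{Step 4: removing the conditioning.}
Let $(x',z')$ be an independent copy of $(x,z)$. The variable $V=(x_R,x+x')$
determines $z+z'$ and the set $S=\{a\notin R:x_a\ne x_a'\}$. The pair $(x,x')$ has
relative entropy at most $2s$ with respect to the uniform law, under which $x_S$
is uniform given $V$. Therefore
\[
\E\sum_{a\in S}\E[x_a\mid V]^2\le4s.
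\]
Let $\mathcal F_a$ be the event that $a$ is tied, $x_a\ne x_a'$ and $z_b=z_b'$. It is
determined by $V$, and on this event so is $z_b$. Thus
\[
\eta\ge\E\bigl[1_{\mathcal F_a}(1-\sigma x_az_b)\bigr]
\ge\PP(\mathcal F_a)-\E\bigl[1_{a\in S}\,|\E[x_a\mid V]|\bigr].
\]
Summing over $K\setminus R$ gives $\sum_a\PP(\mathcal F_a)\le\eta t+\sqrt{4st}=o(t)$.

Hence there are a value of $x_R$ and a tied $a$ with
$\PP(\mathcal F_a\mid x_R)=o(1)$. Given this value, $(x_a,z_b)$ equals each of
$\pm(1,\sigma)$ with probability $1/2-o(1)$. If $x'_az'_b=-\sigma$, one of these two
outcomes makes $\mathcal F_a$ occur. By independence,
$\PP(x'_az'_b=-\sigma)=o(1)$. This is impossible, because $a$ is single.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} in the binary case]
Take $\eps$ from Lemma~\ref{lem:near}, and take $c_2$ from Lemma~\ref{lem:rigid}
for $\eps/2$. Fix $0<\tau<\eps/4$ with $h(\tau)+2\tau<c_2(1-\tau)$. Let
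$n_1=(\tau+o(1))n$ be a multiple of $k$. Put
\[
r=\min\{m,\lfloor cn^{k-1}\log n/\log m\rfloor\}.
\]
Then $r\le2cn^{k-1}$ for large $n$. For small $c$, Lemma~\ref{lem:near}, with
$(1+\gamma)/2$ in place of $\gamma$, applies to $X$ and to its restriction $X^A$ to
any set $A$ of $n_1$ columns.

With high probability, no two rows of $X$ are $\eps$-close, $Z_0(X)=0$, and $X^A$
is dissociated for at least half of the sets $A$. Assume these properties, and
suppose that a move of degree at most $r$ leads to a table with rows $Y_a$.

Let $K$ be the set of $b$ for which $X_b$ is not $(\eps/2)$-close to any row of $Y$,
and let $t=|K|$. No row of $Y$ is $(\eps/2)$-close to two rows of $X$. We can
therefore order the rows so that $Y_b$ is $(\eps/2)$-close to $X_b$ for $b\notin K$,
and $Y_b=X_b$ whenever $X_b$ occurs in $Y$. Then at most $r$ rows differ, and
$t\ge1$ because $Z_0(X)=0$.

For a random $A$, the probability that some $Y_b^A$ with $b\notin K$ is not
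$\eps$-close to $X_b^A$ is at most $m\exp(-\eps^2n_1/2)=o(1)$, by Hoeffding's
inequality. Choose $A$ such that this does not happen and $X^A$ is dissociated.
Then $Y^A$ is one of at most $1+Z_t(X^A)$ matrices. On $B=N\setminus A$ we have
\begin{equation}\label{eq:far}
\Bigl|\frac1{|B|}\sum_{j\in B}Y_{aj}X_{bj}\Bigr|\le1-\eps/2
\qquad\text{for all $a$ and all $b\in K$}.
\end{equation}

Now fix $A$, $K$, a dissociated $X^A$, and $Y^A$. We bound the probability that
the remaining columns of $X$ permit such a $Y$. Put
$I=K\cup\{a:Y_a^A\ne X_a^A\}$; only the case $|I|\le r$ can occur. For $j\in B$, let
$x$ and $z$ be the $j$-th columns of $Y$ and $X$, restricted to $I$. Equality of
the marginals implies
\begin{equation}\label{eq:column}
\sum_{a\in I}\bigl(x_aw(Y_a^A)-z_aw(X_a^A)\bigr)=2\sum_{a\notin I}c_aw(X_a^A)
\end{equation}
for some $c_a\in\{0,\pm1\}$, of which at most $r$ are non-zero. Combine four such
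equations with signs $+,+,-,-$ and divide by two. Since $X^A$ is dissociated, the
pairs $(x,z)$ that admit an equation \eqref{eq:column} satisfy
\eqref{eq:freiman}.

Let $\mathcal Z$ be the set of possible $I\times B$ submatrices of $X$. For each of
them fix one corresponding submatrix of $Y$ satisfying \eqref{eq:far} and
\eqref{eq:column}. Choose a uniform element of $\mathcal Z$ and a uniform column,
and let $(x,z)$ be the resulting pair. Subadditivity and concavity of entropy
give $\log|\mathcal Z|\le|B|H(z)$, as in Csisz\'ar's proof of the Sanov bound
\cite{Csiszar}. By \eqref{eq:far} and Lemma~\ref{lem:rigid}, $H(z)\le|I|-c_2t$. The
probability in question is therefore at most $2^{-c_2t|B|}$.

Summing over $A$, $K$ and $Y^A$, and averaging over $X^A$, we get the bound
\[
\sum_{t\ge1}\binom n{n_1}m^t\,\bigl(1+4^{n_1t}\bigr)\,2^{-c_2t(n-n_1)}.
\]
It tends to zero by the choice of $\tau$.
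\end{proof}

\subsection{The non-binary case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A move for $\Delta$ is a move for $\Delta_k$. Collapse each observation by applying
$\phi_i$ to its first $k\lfloor n/k\rfloor$ entries and discarding the others.
Tables with equal $\Delta_k$-marginals still have equal marginals after
collapsing. Increase $\gamma$ slightly and decrease $c$. With $r$ as above, the
collapsed sample then has distinct rows, is dissociated, and admits no move of
degree at most $r$, with high probability.

Let $Y$ have the same marginals as the sample $X$ and arise by replacing at most
$r$ observations. The collapsed tables must coincide. Order the rows so that
$X_a$ and $Y_a$ collapse to the same vector $\tilde X_a$; then at most $r$ rows
differ. For $j\in N$ and $\alpha\in\X_j$, equality of the marginals gives
\[
\sum_a\bigl(1_{Y_{aj}=\alpha}-1_{X_{aj}=\alpha}\bigr)w(\tilde X_a)=0.
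\]
All coefficients vanish, because $\tilde X$ is dissociated. Hence $Y=X$.
\end{proof}

\section{Connectivity}\label{sec:conn}

We turn to upper bounds, for an arbitrary complex $\Delta$ whose faces have at
most $k$ elements. Let $D$ be the largest number of faces containing a common
vertex. Call a strictly positive distribution $p$ \emph{$\delta$-positive} if
$p(x_i\mid x_{N\setminus\{i\}})\ge\delta$ for all $i$ and $x$. This forces
$|\X_i|\le1/\delta$.

\begin{theorem}\label{thm:conn}
For $k\ge1$ and $\delta>0$ there is $C$ with the following property. Let the faces
of $\Delta$ have at most $k$ elements, let $p$ be $\delta$-positive, and let
$m\ge n^C$. Put
\[
r_0=C\Bigl(1+\frac{D\log(2D)}{\log m}\Bigr).
\]
Let $r=r_0$ if $p$ is a product distribution, and $r=Dr_0$ otherwise.
\begin{description}
\item[Combinatorial Formulation] There is a set $\mathcal T$ of tables such that any
two members with the same marginals are $r$-connected, and a sample of size $m$
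from $p$ lies in $\mathcal T$ with high probability.
\item[Statistical Formulation] If $p$ belongs to the model, then with high
probability the tables that are $r$-connected to the sample have
hypergeometric mass $1-o(1)$.
\end{description}
\end{theorem}

\begin{remark}
A set of moves that generates the kernel lattice connects tables whose entries
are all sufficiently large; see Diaconis, Eisenbud and Sturmfels \cite{DES} for
the underlying algebra. Such tables have at least $2^n$ observations. Positive
marginals suffice for particular models and sets of moves \cite{CDY,KRSu}.
Theorem~\ref{thm:conn} covers every model of bounded order, at sample sizes for
which almost all cells are empty.
\end{remark}

The proof has two parts. A stock of polynomially many observations near one
point makes the cube moves sufficient. Moves of degree $r$ can then assemble
this stock from a sample.

Fix $o\in\X$, and let $\mathcal B$ be the set of $x$ for which $\{i:x_i\ne o_i\}$ is a
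face. The marginal map is injective on vectors supported in $\mathcal B$. Indeed,
take a point $x$ in the support of such a vector for which this face is
maximal. The marginal on that face, evaluated at $x$, is the entry at $x$.

We need the Steinitz lemma in the form proved in \cite{GS}: vectors of norm at
most one in a $d$-dimensional normed space, with sum zero, can be ordered so
that all partial sums have norm at most $d$. Its use below is modeled on its
use in integer programming \cite{EW}.

\begin{lemma}\label{lem:stock}
There is an integer $L\le n^{O(k^2)}|\mathcal B|$ such that any two tables with equal
marginals, whose entries on $\mathcal B$ are all at least $L$, are $2^k$-connected.
\end{lemma}

\begin{proof}
For each $x$ we construct a sequence of cube moves that \emph{creates} $x$. By
this we mean that its partial sums are non-negative outside $\mathcal B$, and that
its total is $[x]-\rho(x)$ with $\rho(x)$ supported in $\mathcal B$. Run backwards,
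the sequence \emph{removes} an observation $x$. For $x\in\mathcal B$ take the empty
sequence and $\rho(x)=[x]$.

Otherwise let $x$ have Hamming distance $j$ from $o$. Divide the $j$ differing
coordinates into $\min(j,k+1)$ parts of nearly equal size. No face meets all the
parts, so Example~\ref{ex:cube} gives a move of degree at most $2^k$. Its terms
other than $x$ have distance at most $(1-\frac1{2k+2})j$ from $o$. Recursively,
create its negative terms, apply the move, and remove its positive terms other
than $x$.

The recursion has depth $O(k\log n)$ and fewer than $2^{k+1}$ branches at each
step. So there is $Q=n^{O(k^2)}$ bounding the length of every sequence. Cube
moves have entries $0,\pm1$. Thus $Q$ also bounds the entries of all partial sums
and of $\rho(x)$.

Put $L=2Q(|\mathcal B|+1)$, and write the two tables as
$L1_{\mathcal B}+\sum_a[x_a]$ and $L1_{\mathcal B}+\sum_a[y_a]$. Injectivity on $\mathcal B$
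gives $\sum_a(\rho(x_a)-\rho(y_a))=0$. By the Steinitz lemma for the maximum norm,
we can order the indices so that all partial sums have entries of modulus at
most $2Q|\mathcal B|$. In this order, remove $x_a$ and create $y_a$. No entry becomes
negative, and the first table is turned into the second.
\end{proof}

The next lemma is a packing argument of the kind used for coin weighing
\cite{ER}.

\begin{lemma}\label{lem:null}
Let $w_1,\dots,w_M\in\{0,\pm1\}^d$ and $\binom M\ell\ge2(2\ell+1)^d$. For at least half
of the sign vectors $\sigma$ there is a set $S$ with $1\le|S|\le2\ell$ and
$\sum_{a\in S}\sigma_aw_a=0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of the remaining sign vectors. For $\sigma\in\Sigma$ and
$|S|=\ell$, record the sum $\sum_{a\in S}\sigma_aw_a$ and the vector obtained from
$\sigma$ by reversing the signs on $S$. Suppose that $(\sigma,S)$ and $(\sigma',S')$
have the same record. Then $\sum_a\sigma_aw_a=\sum_a\sigma'_aw_a$, and $\sigma,\sigma'$
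differ exactly on $S\triangle S'$. So the $\sigma_aw_a$ sum to zero over
$S\triangle S'$, which must be empty. The record is therefore injective, and
$|\Sigma|\binom M\ell\le2^M(2\ell+1)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
We will choose $o$ depending only on $p$, $\Delta$ and $m$. Let $\mathcal T$ consist of
the tables that are $r$-connected to a table with all entries on $\mathcal B$ at least
$L$. For $C\ge2^k$, Lemma~\ref{lem:stock} shows that members of $\mathcal T$ with equal
marginals are $r$-connected. It remains to show that the sample lies in $\mathcal T$
with high probability. The statistical formulation then follows from Markov's
inequality, applied to the conditional probability of the complement of
$\mathcal T$ given the marginals.

\emph{Step 1: most changes of one entry can be compensated.}
Fix $j\in N$ and distinct $\alpha,\alpha'\in\X_j$. For a configuration $y$ of the other
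variables, put
\[
v(y)=\pi_\Delta\bigl([y,\alpha']-[y,\alpha]\bigr).
\]
These vectors have entries $0,\pm1$, and they vanish outside a common set of
$d\le\delta^{-k}D$ coordinates. Set
\[
M=\lceil m^{1/8}\rceil,\qquad M'=\lceil4m^{1/4}\rceil,\qquad
\ell=\Bigl\lceil\frac{48\,\delta^{-k}D\log(2D)}{\log m}\Bigr\rceil.
\]
For large $C$ we have $\ell\le D\le m^{1/16}$. Hence
$\binom M\ell\ge m^{\ell/16}\ge2(2\ell+1)^d$.

Let $\nu$ be the law of $\sigma v(y)$, where $y$ has the marginal law of $p$ and
$\sigma$ is an independent uniform sign. Call $y$ \emph{mobile} if, with probability
at least $1/(4M')$, a list of $M'-1$ independent vectors with law $\nu$ contains at
most $2\ell$ vectors with sum $v(y)$. As $\nu$ is symmetric, replacing $v(y)$ by
$-v(y)$ gives the same notion.

We claim that the immobile $y$ have probability at most $m^{-1/8}$. Otherwise,
among $M'$ independent pairs $(y_a,\sigma_a)$, at least $M$ have immobile $y_a$ with
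probability at least $1/2$. Condition on the $y_a$ and apply Lemma~\ref{lem:null}.
With probability at least $1/4$ in total, an index with immobile $y_a$ belongs to
a set of at most $2\ell$ indices whose vectors sum to zero. By definition, this
has probability less than $1/(4M')$ for each single index. The contradiction
proves the claim.

A \emph{reservoir} is a list of $\lfloor m^{3/4}\rfloor$ independent observations.
By $\delta$-positivity, $p$ is a mixture in which one component, of weight $2\delta$,
has $y$ distributed as above and $x_j$ independent and uniform on
$\{\alpha,\alpha'\}$. Exchanging $\alpha$ and $\alpha'$ in an observation from this
component changes the marginals by a vector with law $\nu$.

Outside an event of probability $\exp(-\Omega(m^{3/4}))$, a reservoir contains
$\Omega(m^{1/2})$ disjoint lists of $M'-1$ such observations. Fix a mobile $y$ and a
sign. With probability at least $1-\exp(-m^{1/5})$, we can then change the marginals
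by $\pm v(y)$, with that sign, by altering at most $2\ell$ observations of the
reservoir.

\emph{Step 2: assembling the stock.}
Call $x\in\X$ \emph{good} if $x_{N\setminus\{j\}}$ is mobile for every choice of
$j,\alpha,\alpha'$. The other points have total probability at most
$n\delta^{-2}m^{-1/8}$.

Assign targets to the first $L|\mathcal B|$ observations, using each point of $\mathcal B$
exactly $L$ times. Change each of these observations into its target, treating
the coordinates $1,\dots,n$ in turn. Every change of an entry will be compensated
in reservoirs that have not been used before. They are taken from the rest of
the sample, and so they are independent of the planned changes. We will use at
most $2^kDnL|\mathcal B|$ reservoirs. This number is bounded by a power of $n$ that
does not depend on $C$. For large $C$ there is room for all of them, and with high
probability none fails.

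Suppose first that $p$ is a product. Draw $o$ from $p$, independently of the
sample. Every target arises from $o$ by prescribing the values of at most $k$
coordinates. For each fixed prescription, a configuration on the way from an
observation to that target has density at most $\delta^{-k}$ with respect to $p$.
There are polynomially many observations, prescriptions and steps to consider.
For large $C$, all these configurations are good with high probability. Fix a
value of $o$ for which this remains true. One reservoir compensates each change,
and the resulting move has degree at most $2\ell+1$.

For general $p$, the configuration obtained from a random $o$ by a fixed
prescription still has density at most $\delta^{-k}$. We can therefore fix $o$ such
that every point within Hamming distance $k$ of $o$ is good. M\"obius inversion
gives, for every $y$,
\[
v(y)=\sum_{B\subset N\setminus\{j\}}\ \sum_{S\subset B}(-1)^{|B\setminus S|}v(y|S).
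\]
Each coordinate of $v$ depends only on the variables of a facet containing $j$. So
the inner sum vanishes unless $B\cup\{j\}\in\Delta$. At most $2^kD$ terms remain,
and each $y|S$ occurring in them is mobile. Using one reservoir per term, we
compensate any change by a move of degree at most $2^{k+1}D\ell+1$.

In both cases the degree is at most $r$ for large $C$. The final table contains
$L$ copies of every point of $\mathcal B$.
\end{proof}

For $\Delta_k$ the number $D$ has order $n^{k-1}$, and the two theorems meet.

\begin{corollary}
Fix $k\ge2$ and $0<\gamma<1$. There are $c,C>0$ such that the following holds with
high probability for the binary model $\Delta_k$ and a uniform sample of size
$n^C\le m\le2^{n^\gamma}$. The set of tables that are $r$-connected to the sample
\begin{itemize}
\item consists of the sample alone and has hypergeometric mass $o(1)$, if
$r\le c\,n^{k-1}\log n/\log m$;
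\item has hypergeometric mass $1-o(1)$, if $r\ge C\,n^{k-1}\log n/\log m$.
\end{itemize}
\end{corollary}

\begin{proof}
Only the mass of the sample itself remains to be bounded. There are at most
$(m+1)^{n^k}$ fibers. Each contains at most $n$ tables of mass at least $1/n$, and
each table has probability at most $(m2^{-n})^m$. The product of these three
numbers tends to zero.
\end{proof}

\begin{remark}[Scope of the bounds]
If $D$ is bounded, as for the graph model of a grid, Theorem~\ref{thm:conn} gives
moves of bounded degree for every $\delta$-positive distribution and all $m\ge n^C$.
The theorem does not assert that the entire fiber is connected, and it gives no
mixing time. We have shown sharpness only for $\Delta_k$, with product
distributions that collapse to uniform signs. We do not know whether the extra
factor $D$ for dependent variables is necessary.
\end{remark}

\section{Markov bases of the $k$-way model}\label{sec:worst}

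We finish with the degree that is needed when every fiber has to be connected.

\begin{theorem}\label{thm:worst}
For fixed $k\ge2$, the Markov degree of the binary model $\Delta_k$ is
$2^{\Theta(n^k\log n)}$.
\end{theorem}

\begin{remark}
For $k=2$ this is the Markov width of the complete graph, studied by Develin and
Sullivant \cite{DevS}. Kr\'al', Norine and Pangr\'ac \cite{KNP} proved a lower
bound of order $n^{2-\eps}$ for it. Exponential degrees were known for binary
models with large facets \cite{GMS}, and De Loera and Onn \cite{DLO} proved a
universality theorem for three-way tables with growing alphabets. Like theirs,
our proof encodes a linear system in a face of the marginal polytope.
\end{remark}

\begin{proof}
Let $\X=\{0,1\}^N$. The marginals are equivalent to the sums of the
$d=\sum_{j\le k}\binom nj$ square-free monomials of degree at most $k$. By
\cite[Theorem 4.7]{Sturmfels}, the Markov degree is at most $(d+1)2^n$ times the
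largest absolute value of a maximal minor of their $0/1$ evaluation matrix.
Hadamard's inequality bounds these minors by $d^{d/2}$. This proves the upper
bound.

\emph{Step 1: a linear relation with a large coefficient.}
Alon and V\~u \cite{AV}, building on H\aa stad \cite{Hastad}, constructed invertible
$q\times q$ matrices with entries $0,1$ whose inverses have an entry of modulus
$q^{(1/2+o(1))q}$. Let $q$ be a large power of two. After permuting rows and
columns, we have such a matrix $M$ with $\lambda=(M^{-1})_{11}$ and
$|\lambda|\ge q^{q/3}$.

Put $T=q^{2k-1}$. List the binary strings of length $\log T$ in the order of the
reflected Gray code, so that consecutive strings differ in one bit. Cut the
$t$-th string, $0\le t<T$, into $k-1$ pieces of length $2\log q$ and one piece of
length $\log q$. Let $E_t$ be the tensor product of the $k$ unit vectors indexed by
the pieces, and put $E_{-1}=E_T=0$. Then $E_{t-1}+E_t$ is also a tensor product of
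$0/1$ vectors.

Take a space with basis $f_1,\dots,f_q,f_+,f_-$, and regard the columns $M_j$ as
vectors in the span of $f_1,\dots,f_q$. Let $f^{(t)}$ be $f_+$ for even $t$ and $f_-$ for
odd $t$. Consider the tensors
\begin{align*}
&(E_{t-1}+E_t)\otimes f^{(t)} &&(0\le t\le T),\\
&E_t\otimes(f_1+f^{(t)}) &&(0\le t<T),\\
&E_t\otimes\bigl(M_j+1_{j=1}f^{(t+1)}\bigr) &&(0\le t<T,\ 1\le j\le q).
\end{align*}
Coefficients $\alpha_t$, $\beta_t$ and $c_{t,j}$ for the three families form a linear
relation exactly if, for $0\le t<T$,
\[
\alpha_t+\beta_t=0,\qquad\beta_tf_1+\sum_jc_{t,j}M_j=0,\qquad c_{t,1}+\alpha_{t+1}=0.
\]
There is a unique solution for each $\alpha_0$, and it satisfies
$\alpha_{t+1}=-\lambda\alpha_t$. So non-zero integer relations exist, and each has a
coefficient of modulus at least $|\lambda|^T\ge q^{q^{2k}/3}$.

\emph{Step 2: encoding the tensors.}
Merge the last two tensor factors. Each tensor then has the form
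$a_1(s)\otimes\dots\otimes a_k(s)$, with non-zero $0/1$ vectors of length $O(q^2)$.
The label $s$ lists the family, $t$ and $j$ in binary.

A circuit with $O(q^2)$ AND and NOT gates checks that $s$ is a valid label and
computes these vectors. Indeed, the check and the Gray codes need
$(\log q)^{O(1)}$ gates. Turning a piece of a string into a unit vector needs
$O(q^2)$ gates. The same bound holds for selecting $M_j$ and for multiplying out
the last two factors.

Introduce a binary variable for each input and each gate. Correct evaluation of
the circuit on a valid label is equivalent to the vanishing of a sum of
non-negative polynomials of degree at most two. For a gate $z=xy$ use Rosenberg's
polynomial $xy-2xz-2yz+3z$ \cite{Rosenberg}. For a gate $z=1-x$ use $(x+z-1)^2$, and
for the validity bit $z$ use $1-z$.

Next introduce vectors of variables $y_1,\dots,y_k$, of the same lengths as the
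outputs $a_1,\dots,a_k$, and impose
\[
\sum_iy_{li}(1-a_{li})=0,\qquad\sum_{i,i'}y_{li}(a_{li'}-y_{li'})=0.
\]
The first polynomial is non-negative, and the second is non-negative where the
first vanishes. Together they say that $y_l\in\{0,a_l\}$. Choose $q$ with
$q^2=\Theta(n)$ such that at most $n$ variables are used. Require the sum of the
unused variables to vanish.

The common zero set $G$ consists of distinct points $x(s,\sigma)$, where $s$ is a
valid label, $\sigma\in\{0,1\}^k$ and $y_l=\sigma_la_l(s)$. The marginals of a table
determine the sum of every quadratic polynomial over its observations. Applying
this to our polynomials in turn, we see that the whole fiber of a table
supported in $G$ is supported in $G$.

\emph{Step 3: moves and relations.}
Consider the monomials with one variable from each of $y_1,\dots,y_k$. They vanish
at $x(s,\sigma)$ unless $\sigma=\mathbf 1$. At $x(s,\mathbf 1)$, their values are the
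entries of the tensor with label $s$. Hence the entries $\mu(x(s,\mathbf 1))$ of any
move $\mu$ supported in $G$ form a linear relation among the tensors.

Conversely, let $(c_s)$ be a non-zero integer relation, and put
\[
\mu=\sum_sc_s\sum_\sigma(-1)^{k-|\sigma|}[x(s,\sigma)].
\]
The monomials just considered sum to zero against $\mu$. Every other monomial of
degree at most $k$ avoids some $y_l$, so its alternating sum over $\sigma$
vanishes. Thus $\mu$ is a move.

Any path from the negative part of $\mu$ to its positive part runs through tables
supported in $G$. Some step changes an entry at a point $x(s,\mathbf 1)$, and so it
induces a non-zero integer relation. That step has degree at least
$q^{q^{2k}/3}=2^{\Omega(n^k\log n)}$.
\end{proof}

\end{document}
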